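# A Short Proof of Soundness and Completeness for Algebra-based Loop Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humenberger and Kovács reduce the synthesis of loops from a polynomial invariant to polynomial constraint solving. Their loops have an invertible linear update and a fixed number of variables, ranging over a computable algebraically closed field of characteristic zero. We give a short, self-contained proof that their constraints describe exactly those loops that satisfy the invariant. Their algorithm is therefore sound and complete, given a solver for the constraints. The proof rests on counting the roots of a univariate polynomial and on the Cayley–Hamilton theorem, and assumes no results on recurrence sequences. It covers parameterized loops, and it shows that one of the four groups of constraints is redundant.

## 1 Introduction

A loop invariant is a condition on infinitely many program states, whereas a constraint solver accepts finitely many conditions. Humenberger and Kovács [5] bridge this gap for linear loops and polynomial invariants. They introduce unknowns for a loop and for its closed form, and relate them by four sets of polynomial constraints. Their main theorem says that the resulting synthesis algorithm is sound and complete for a fixed number of program variables.

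The existing proof, given in [5] and in the journal version [6], goes through the theory of C-finite sequences. In this paper we prove the theorem, for the same constraints and the same algorithm, from one elementary lemma.

**Motivating Example.** The equation $x=y^2$ is an invariant of

$$(x,y)\gets(1,1);\quad \textbf{while}\ true\ \textbf{do}\ (x,y)\gets(4x,2y)\ \textbf{end}.$$

The method of [5] represents this loop by the template $x(n)=c_1\omega_1^n+d_1\omega_2^n$, $y(n)=c_2\omega_1^n+d_2\omega_2^n$ with $(\omega_1,\omega_2)=(4,2)$. One group of constraints requires the template to be correct at $n=0,1$. This is a Vandermonde system, and it already determines $(c_1,d_1,c_2,d_2)=(1,0,0,1)$. Another group requires

$$x(n)-y(n)^2=(c_1-d_2^2)\,4^n+d_1\,2^n-c_2^2\,16^n-2c_2d_2\,8^n$$

to vanish at $n=0,\dots,4$. This too is a Vandermonde system, now in the four displayed coefficients.

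**Algebra-based Loop Synthesis.** The general task is as follows.

> **Problem (Loop Synthesis).** Given $s\ge1$ and a polynomial $p(x_1,\dots,x_s,y_1,\dots,y_s)$, find an initial vector $A$ and an invertible $s\times s$ matrix $B$ with $p(B^nA,A)=0$ for all $n\ge0$.

Our proof follows the example. We fix the loop and its eigenvalues, and solve the initial values constraints *first*. They form an invertible linear system, so the remaining unknowns have exactly one possible value. We then check which of the other constraints this value satisfies. This settles soundness and completeness together, without presupposing that a closed form exists.

**Contributions.** We work over the same fields as [5] (Section 2), with $s$ fixed.

- We prove that the constraints of [5] capture exactly the solutions of the problem above (Theorem 2), and deduce soundness and completeness (Theorem 4). Lemma 1 and the Cayley–Hamilton theorem replace five quoted results and two auxiliary statements of the earlier proof.
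- The same proof shows that the closed form coefficients are uniquely determined, and that the $s^2$ coefficient constraints can be deleted.
- We derive the corresponding result for parameterized loops (Theorem 7).

The tools are classical, and our contribution is the shorter argument. Section 5 gives attributions and a comparison.

## 2 Preliminaries

As in [5], $\mathbb K$ is a computable, algebraically closed field of characteristic zero. We let $\mathbb N=\{0,1,\dots\}$ and $0^0=1$. For a square matrix $B$ we write $\chi_B(z)=\det(zI-B)$. The Cayley–Hamilton theorem states that $\chi_B(B)=0$.

### 2.1 Polynomial Constraint Problem (PCP)

For our purposes, a *clause* is a disjunction of conditions $f=0$ or $f\ne0$, with $f$ a polynomial over $\mathbb K$. A *PCP* is a finite set of clauses. A *solution* gives the unknowns values in $\mathbb K$ that make every clause true. Equations between vectors or matrices are read entry by entry. Like [5], we assume a procedure $\mathsf{Solve}$ that returns a solution of a PCP or reports that there is none.

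### 2.2 Number Sequences and Interpolation

The following is the classical fact underlying Hermite interpolation. We include its proof.

**Lemma 1.** *Let $w_1,\dots,w_t\in\mathbb K$ be distinct and non-zero, and let $g=\prod_i(z-w_i)^{m_i}$ have degree $N$. Consider the $N$ sequences*

$$e_{ij}(n)=n^{j-1}w_i^n\qquad(1\le i\le t,\ 1\le j\le m_i).$$

*(a) A polynomial $f=\sum_n f_nz^n$ is divisible by $g$ if and only if $\sum_n f_ne_{ij}(n)=0$ for all $i,j$.*

*(b) For any prescribed values at $n=0,\dots,N-1$, there is exactly one choice of coefficients $\gamma_{ij}$ for which $\sum_{i,j}\gamma_{ij}e_{ij}(n)$ takes these values. In particular, if the values are zero, then all $\gamma_{ij}$ are zero.*

*Proof.* (a) Differentiating $k$ times gives

$$w_i^k\,f^{(k)}(w_i)=\sum_n f_n\;n(n-1)\cdots(n-k+1)\;w_i^n .$$

The polynomials $n(n-1)\cdots(n-k+1)$ with $0\le k<m_i$ span the same space as $1,n,\dots,n^{m_i-1}$. As $w_i\neq0$, the sums in (a) with a given $i$ thus vanish if and only if $f^{(k)}(w_i)=0$ for all $k<m_i$. In characteristic zero, this says that $(z-w_i)^{m_i}$ divides $f$. These factors are pairwise coprime, so (a) follows.

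(b) Consider the square matrix $(e_{ij}(n))$ with rows $n=0,\dots,N-1$. By (a), a linear relation among its rows is a multiple of $g$ of degree less than $N$, and hence is zero. So the matrix is invertible. ∎

Part (b) also applies, entry by entry, when the values and the $\gamma_{ij}$ are vectors or matrices.

## 3 The Programming Model

A *loop of size $s$* is a pair $(A,B)$ with $A\in\mathbb K^s$ and $B\in\mathbb K^{s\times s}$ invertible. It stands for the program

$$\boldsymbol x\gets A;\quad\textbf{while}\ true\ \textbf{do}\ \boldsymbol x\gets B\boldsymbol x\ \textbf{end},$$

whose state after $n$ iterations is $B^nA$. These are the first-order C-finite recurrence systems of [5]. Affine updates are expressed by a variable that keeps the value $1$.

**Algebraic relations and loop invariants.** Let $p\in\mathbb K[x_1,\dots,x_s,y_1,\dots,y_s]$, where $\boldsymbol x$ refers to the current state and $\boldsymbol y$ to the initial state. We say that $p$ is an *algebraic relation* of $(A,B)$, or that $p=0$ is an *invariant*, if $p(B^nA,A)=0$ for all $n\in\mathbb N$.

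## 4 Algebra-based Loop Synthesis

Section 4.1 recalls the PCP of [5]. We prove it correct in Section 4.2 and treat parameters in Section 4.3.

### 4.1 Setting and Overview of the Method

Fix $p$ and an integer partition $\boldsymbol m=(m_1,\dots,m_t)$ of $s$. The unknowns are the entries of $A$ and $B$, scalars $\boldsymbol\omega=(\omega_1,\dots,\omega_t)$, and the entries $\boldsymbol c$ of vectors $C_{ij}$ of length $s$. The closed form template is

$$X_n=\sum_{i=1}^t\sum_{j=1}^{m_i}C_{ij}\,n^{j-1}\omega_i^n.\tag{1}$$

Throughout, $X_n$ denotes this expression, which is not assumed to equal $B^nA$. The PCP $\mathcal C^p(\boldsymbol m)$ is the union of the following four clause sets.

**Root constraints $\mathcal C_{\mathsf{roots}}$.** These state that the $\omega_i$ are distinct and non-zero, and that $\chi_B(z)$ and $\prod_i(z-\omega_i)^{m_i}$ have the same coefficients. They hold exactly when $B$ is invertible and its distinct eigenvalues are $\omega_1,\dots,\omega_t$, with multiplicities $m_1,\dots,m_t$.

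**Coefficient constraints $\mathcal C_{\mathsf{coeff}}$.** By the binomial theorem,

$$X_{n+1}-BX_n=\sum_{i,j}D_{ij}\,n^{j-1}\omega_i^n,\qquad D_{ij}=\omega_i\sum_{k=j}^{m_i}\binom{k-1}{j-1}C_{ik}-BC_{ij}.\tag{2}$$

The constraints are $D_{ij}=0$ for all $i,j$.

**Initial values constraints $\mathcal C_{\mathsf{init}}$.** These are $X_n=B^nA$ for $0\le n<s$.

**Algebraic relation constraints $\mathcal C_{\mathsf{alg}}$.** Multiplying out $p(X_n,A)$ gives

$$p(X_n,A)=\sum_{h=0}^{H}n^hq_h(n),\qquad q_h(n)=\sum_{k=1}^{\ell_h}u_{hk}\,w_{hk}^n,\tag{3}$$

where the $u_{hk}$ are polynomials in $A$ and $\boldsymbol c$, and the $w_{hk}$ are monomials in $\boldsymbol\omega$. The constraints are $q_h(n)=0$ for all $h$ and $0\le n<\ell_h$. It will not matter whether like terms in (3) are collected or zero terms are kept.

### 4.2 Synthesizing Non-Parameterized Loops

From now on the unknowns take values in $\mathbb K$.

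**Theorem 2.** *Let $(\boldsymbol\omega,A,B)$ satisfy $\mathcal C_{\mathsf{roots}}$. Then:*

*(i) Exactly one $\boldsymbol c$ satisfies $\mathcal C_{\mathsf{init}}$.*

*(ii) For this $\boldsymbol c$, we have $X_n=B^nA$ for all $n\in\mathbb N$, and $\mathcal C_{\mathsf{coeff}}$ holds.*

*(iii) For this $\boldsymbol c$, $\mathcal C_{\mathsf{alg}}$ holds if and only if $p$ is an algebraic relation of $(A,B)$.*

*Consequently, an arbitrary triple $(\boldsymbol\omega,A,B)$ extends to a solution of $\mathcal C^p(\boldsymbol m)$ if and only if $(A,B)$ is a loop with algebraic relation $p$ and $B$ has the distinct eigenvalues $\boldsymbol\omega$ with multiplicities $\boldsymbol m$. The extension is unique.*

*Proof.* (i) This is Lemma 1(b) for $g=\chi_B$, which has degree $s$.

(ii) Fix $n$, and let $\rho=\sum_{k<s}\rho_kz^k$ be the remainder of $z^n$ modulo $\chi_B$. Then

$$X_n=\sum_{k<s}\rho_kX_k=\sum_{k<s}\rho_kB^kA=B^nA .$$

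The first equality is Lemma 1(a) for $f=z^n-\rho$, applied to each term of (1). The second is $\mathcal C_{\mathsf{init}}$, and the third is Cayley–Hamilton. Hence $X_{n+1}-BX_n=0$ for all $n$. By (2) and Lemma 1(b), all $D_{ij}$ vanish.

(iii) Let $W\subseteq\mathbb K\setminus\{0\}$ be the set of values of the $w_{hk}$. For each $h$ and each $w\in W$, let $U_{hw}$ be the sum of those $u_{hk}$ for which $w_{hk}=w$. By (ii) and (3),

$$q_h(n)=\sum_{w\in W}U_{hw}\,w^n,\qquad p(B^nA,A)=\sum_{w\in W}\sum_{h=0}^{H}U_{hw}\,n^hw^n .$$

At most $\ell_h$ values $w$ occur in $q_h$. By Lemma 1(b) for these values, each with multiplicity $1$, the set $\mathcal C_{\mathsf{alg}}$ holds if and only if all $U_{hw}$ vanish. By Lemma 1(b) for $W$ with multiplicities $H+1$, all $U_{hw}$ vanish if and only if $p(B^nA,A)=0$ for all $n$. ∎

By (ii), deleting $\mathcal C_{\mathsf{coeff}}$ does not change the solutions. Since (i) and (ii) do not involve $p$, the theorem also holds for a conjunction of invariants, with one set $\mathcal C_{\mathsf{alg}}$ for each conjunct.

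**Remark 3.** In [5, Section 4.2], this characterization is phrased as an equivalence for assignments to all unknowns, with no condition on $\boldsymbol c$ on the loop side. There, $\boldsymbol c$ must be understood as the coefficients of the closed form of the loop. For example, take $s=1$, $p=x_1-1$ and $A=B=\omega_1=1$. The loop satisfies the invariant, but $C_{11}=0$ violates $\mathcal C_{\mathsf{init}}$. Theorem 2 makes this reading explicit.

The algorithm of [5] tries all partitions. We allow an additional clause set $\mathcal T$ on the entries of $A$ and $B$, which can fix entries, make $B$ triangular, or exclude constant loops. The original algorithm is the case $\mathcal T=\emptyset$.

> **Algorithm 1** ([5]). For each integer partition $\boldsymbol m$ of $s$, call $\mathsf{Solve}(\mathcal C^p(\boldsymbol m)\cup\mathcal T)$. Return the values of $A$ and $B$ from the first solution found. If no call finds a solution, report failure.

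**Theorem 4 (Soundness and completeness).** *Algorithm 1 terminates. Any pair it returns is a loop of size $s$ that satisfies $\mathcal T$ and has the algebraic relation $p$. Conversely, every such loop occurs in a solution of $\mathcal C^p(\boldsymbol m)\cup\mathcal T$ for some $\boldsymbol m$, so the algorithm returns a loop whenever one exists.*

*Proof.* There are finitely many partitions of $s$, and soundness is immediate from Theorem 2. Conversely, let $(A,B)$ be such a loop. As $\mathbb K$ is algebraically closed, the multiplicities of the eigenvalues of $B$ form a partition $\boldsymbol m$ of $s$. Theorem 2 provides the required solution. ∎

**Remark 5.** For $\mathcal T=\emptyset$, loops with fewer than $s$ variables are covered by padding $A$ with zeros and $B$ with an identity block. Admitting singular matrices would not create new solvable instances either: if $p(B^nA,A)=0$ for all $n$, then $p(A,A)=0$, so the loop $(A,I)$ has the relation $p$. Mere existence is thus a weak form of completeness, which is why Theorems 2 and 4 account for *every* loop.

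**Example 6.** We revisit the example $p=x_1-2x_2$, $\boldsymbol m=(2)$ of [5]. Here $\chi_B=(z-\omega)^2$ and $X_n=(C_{11}+nC_{12})\,\omega^n$. Solving $\mathcal C_{\mathsf{init}}$ gives $C_{11}=A$ and $C_{12}=\omega^{-1}(B-\omega I)A$. Then

$$D_{11}=\omega(C_{11}+C_{12})-BA=0,\qquad D_{12}=-\omega^{-1}(B-\omega I)^2A=0,$$

so the four coefficient constraints hold automatically. The set $\mathcal C_{\mathsf{alg}}$ says that $C_{11}$ and $C_{12}$, or equivalently $A$ and $BA$, lie on the line $x_1=2x_2$.

### 4.3 Synthesizing Parameterized Loops

A parameterized loop has an invertible update matrix $B$ and starts from $A\xi$. Here $\xi=(\xi_1,\dots,\xi_r,1)^\intercal$ holds the parameters, and $A$ is an $s\times(r+1)$ matrix. In [5], $r$ rows of $A$ are fixed to unit vectors, so that the parameters are initial values of variables. Our argument applies to any $A$.

The $C_{ij}$ are now $s\times(r+1)$ matrices as well. One forms the clause sets of Section 4.1 with $A\xi$ and $C_{ij}\xi$ in place of $A$ and $C_{ij}$. Each equation is then *split* by equating its coefficients as a polynomial in $\xi_1,\dots,\xi_r$.

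**Theorem 7.** *A triple $(\boldsymbol\omega,A,B)$ extends to a solution of the split PCP if and only if it satisfies $\mathcal C_{\mathsf{roots}}$ and $p$ is an algebraic relation of $(A\xi,B)$ for all $\xi_1,\dots,\xi_r\in\mathbb K$. The extension is unique. With the split PCP, Algorithm 1 is sound and complete for parameterized loops of size $s$ with $r$ parameters.*

*Proof.* Both sides include $\mathcal C_{\mathsf{roots}}$, so assume that it holds. The split form of $\mathcal C_{\mathsf{init}}$ consists of the matrix equations $\sum_{i,j}C_{ij}n^{j-1}\omega_i^n=B^nA$ for $n<s$. By Lemma 1(b) it has exactly one solution $\boldsymbol c$.

For each value of $\xi$, the vectors $C_{ij}\xi$ then satisfy $\mathcal C_{\mathsf{init}}$ for the loop $(A\xi,B)$. By Theorem 2, $\mathcal C_{\mathsf{coeff}}$ holds at $\xi$, and $\mathcal C_{\mathsf{alg}}$ holds at $\xi$ if and only if $p$ is an algebraic relation of this loop. Since $\mathbb K$ is infinite, a polynomial equation holds at every $\xi$ if and only if its split form holds. This proves the equivalence. The last claim follows as in Theorem 4. ∎

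## 5 Related Work

**Synthesis.** The PCP, the algorithm and their correctness statements are due to Humenberger and Kovács [5]. The journal version [6], with Amrollahi and Bjørner, follows the same argument, and we know of no other proof for this PCP. In the numbering of the arXiv version of [6], that argument quotes five results from the theory of C-finite sequences [8]:

- the general closed form of a recurrence system (Section 2.2);
- order bounds for sums and products (Theorem 2.2);
- independence of exponentials over polynomials (Theorem 2.3);
- the zero test for polynomial sequences (Theorem 2.4);
- the zero test from initial values (Theorem 2.5).

From these it derives one statement separating the powers of $n$ (Proposition 4.1) and another truncating each $q_h$ (Lemma 4.1). Our proof assumes none of them. It needs no order bounds, obtains the closed form from one polynomial division, and reduces every vanishing condition to Lemma 1(b). We do borrow one step: the grouping of equal bases in Theorem 2(iii) appears in the proof of their Proposition 4.1.

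Bayarmagnai, Mohammadi and Prébet [2] describe all loops that fit a polynomial template and satisfy given invariants. They use a stabilizing chain of varieties and radical membership tests. Their programs are more general, but their constraints are different, and their result does not give Theorem 2. Other work addresses special invariants, such as pure difference binomials [9] and quadratic equations [4], or the hardness of synthesis over $\mathbb Z$ and $\mathbb Q$ [1].

**Algebraic Reasoning.** Lemma 1(b) is the well-known invertibility of the confluent Vandermonde matrix; see Kalman [7]. Computing matrix powers from the Cayley–Hamilton theorem, without a Jordan form, is also standard; see Kwapisz [10]. Luther and Rost [11] use confluent Vandermonde matrices in a similar way for the matrix exponential.

A different reduction follows from the known linearization of polynomial invariants [12, 3]; see also [1]. If $p$ has degree $d\ge1$, the monomials of degree at most $d$ in the state evolve linearly. By Cayley–Hamilton, it is therefore enough to require $p(B^nA,A)=0$ for $n<\binom{s+d}{d}$. That argument is short, but it does not establish the correctness of Algorithm 1, and its equations have degree up to $d\binom{s+d}{d}$. For a single eigenvalue, which is the case used in the experiments of [5], collecting like terms in (3) gives $\ell_h\le d+1$. The constraints of Section 4.1 then have degree at most $\max(s,d^2+d)$. For $s=5$ and $d=3$, the two bounds are $168$ and $12$.

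## 6 Conclusions

Once a loop and its eigenvalues are fixed, the initial values constraints of algebra-based loop synthesis form an interpolation problem with a unique solution. This solution always satisfies the coefficient constraints, and it satisfies the algebraic relation constraints exactly when the invariant holds. Soundness and completeness for loops of a fixed size follow, with or without parameters. We have not tested whether deleting the redundant constraints helps solvers in practice.
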